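# The Limits of Piecewise Linear Decision Rules with General Segmentation in Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liftings with general segmentation yield piecewise linear decision rules, and with them upper and lower bounds on stochastic programs with almost sure constraints. These rules are dense in the continuous functions, so one might expect well chosen folding directions to close the gap between the bounds. We identify two obstacles. First, for a one-stage linear program with $m$ constraints and $k$ uncertain parameters supported on a polytope, the tractable upper bound of any lifting is already achieved by $m(k+1)$ of its folding directions. We deduce that neither tractable bound converges to the optimal value if the distribution has a positive density and a kink of the value function ends inside the support. Second, even exact convex hulls do not make these liftings scale. For a single-product inventory problem with $k$ independent uniform demands, every such lifting of encoding length $S\ge k$, however it is tailored to the problem, realizes only a fraction $\mathcal O(\log^2 S/k)$ of the achievable savings. A constant fraction requires length $\exp(\Omega(\sqrt k))$, and length $\exp(\mathcal O(\sqrt k\log k))$ suffices. In contrast, two successive liftings of polynomial size represent an optimal policy.

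## 1 Introduction

Linear decision rules reduce stochastic programs to conic programs of polynomial size [1], and applying them to the dual gives a bound on the resulting loss [11]. The loss can be large [2], which has motivated several piecewise linear refinements [5, 10]. Georghiou, Wiesemann and Kuhn [9] unified such refinements through liftings. Their most flexible piecewise linear construction is the *general segmentation*. The modeler selects folding directions $f_1,\dots,f_N$ and breakpoints along each of them, and then optimizes over sums of piecewise linear functions of the forms $f_i^\top\xi$. Enforcing the constraints exactly on the lifted support is NP-hard, so the convex hull of this support is replaced with a tractable outer approximation.

The purpose of this framework is to let the modeler buy accuracy with computing time. Two questions about this trade-off are not answered in [9]. Do the tractable bounds converge as directions and breakpoints are added? And how much accuracy can a lifting of a given size deliver if its directions are chosen perfectly and its convex hull is known exactly?

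We obtain the following answers.

1. For one-stage problems with polyhedral support, we show that the tractable upper bound never needs more than $m(k+1)$ of the available directions. If the distribution has a positive density, then either tractable bound can converge only if the kinks of the value function consist of entire hyperplane sections. Both bounds already fail to converge for a problem with one decision, two uncertain parameters and three constraints.

2. For exact convex hulls, we determine the trade-off between size and accuracy on two elementary problems, up to a factor $\log^2k$. In the first problem, a reserve is used to cover $k$ independent demand peaks. Every rational lifting with general segmentation and encoding length $S\ge k$ realizes a fraction $\mathcal O(\log^2S/k)$ of the value of the reserve, and we construct liftings of length $k^{\mathcal O(d)}$ that realize a fraction $\Omega(d^2/k)$ for $d\le\sqrt{k/2}$. The second problem shows the same behavior for the dual bound, although a simple primal rule is almost optimal there.

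3. Combining these results, we show that on the two problems the respective tractable bounds miss the optimal value by a factor $\Omega(k/\log^2k)$ for liftings of *any* size. This extends to nonlinear liftings that act on blocks of bounded dimension. The results for the reserve problem remain valid for its multistage version, whose state is one-dimensional.

The closest earlier work is by Thomä, Schiffer and Wiesemann [19]. They show that the tractable rules of [9] do not improve on affine rules in robust optimization, and they tighten the outer approximation. In stochastic programming the rules of [9] do improve on affine ones, and to our knowledge the limit of this improvement has not been determined. Our second result applies to every outer approximation, including those of [19]. Our first result views the tractable bound as a splitting of the right-hand side into one-dimensional problems, an idea that goes back to the separable bounds of Birge and Wallace [3] and Birge and Wets [4]. See [12] for a survey.

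A rule with general segmentation is a neural network with one hidden layer, so our second result is also a depth separation. Separations such as [6, 8, 16] bound the error in approximating a prescribed function in mean square. They do not yield our result, because the optimal rule of the reserve problem is easy to approximate in that sense. The difficulty is to be profitable on typical scenarios while remaining feasible on all of them.

Our proofs use several known techniques. Daniely [6] replaces hidden units with polynomials. Razborov [15] and Sherstov [18] pass from matrices of small trace norm to polynomials of low degree. Witsenhausen [20] tensorizes maximal correlation, and Nisan and Szegedy [13] derive degree bounds from Markov's inequality. Difference operators are a standard tool for sums of ridge functions [14].

Section 2 recalls the bounds of [9]. Section 3 studies the limit of the tractable bounds, and Section 4 establishes the trade-off for exact convex hulls. Section 5 treats the multistage case and states the scope of the results.

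**Notation** We write $\tau^+=\max\{\tau,0\}$ and $\Delta_vg(\xi)=g(\xi+v)-g(\xi)$, and $\mathbf e$ is the vector of ones. A function *depends on $r$ linear forms* if it equals $\varphi(F\xi)$ for a matrix $F$ with $r$ rows. Encoding lengths are binary, as in [17]. All constants hidden in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are universal.

## 2 Primal and Dual Piecewise Linear Decision Rules

We consider the stochastic program

$$
\begin{array}{ll}
\text{minimize} & \mathbb E\big(c(\xi)^\top x(\xi)\big)\\
\text{subject to} & Ax(\xi)\le b(\xi)\quad\mathbb P\text{-a.s.}
\end{array}\tag{$\mathcal{SP}$}
$$

over bounded measurable rules $x$, where $A\in\mathbb R^{m\times n}$. Unlike [9], we do not append a constant coordinate to $\xi$. We assume the following throughout.

**(S1)** The support $\Xi$ of $\mathbb P$ is a polytope with nonempty interior in $\mathbb R^k$, where $k\ge2$.

**(S2)** The maps $b$ and $c$ are affine.

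**(S3)** The value function $Q(\xi):=\min\{c(\xi)^\top x: Ax\le b(\xi)\}$ is finite on $\Xi$.

By parametric linear programming, $\Xi$ is covered by finitely many polyhedra on each of which some optimal solution is affine. Hence $Q$ is continuous and piecewise polynomial, and the optimal value of $\mathcal{SP}$ is $\operatorname{opt}=\mathbb E(Q(\xi))$.

The dual problem maximizes $-\mathbb E(b(\xi)^\top y(\xi))$ subject to $A^\top y(\xi)=-c(\xi)$ and $y(\xi)\ge0$. After a change of sign, it is an instance of $\mathcal{SP}$ with $m+2n$ inequalities and value function $-Q$.

Unless stated otherwise, a *lifting* $L$ means a lifting with general segmentation [9, Section 4.2]. It is specified by nonzero, pairwise non-parallel folding directions $f_1,\dots,f_N$ and by finitely many breakpoints in the interior of each interval $I_i:=f_i^\top\Xi$. It induces the decision rules

$$
x(\xi)=x_0(\xi)+\sum_{i=1}^N\varphi_i(f_i^\top\xi),\tag{1}
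$$

where $x_0$ is affine and $\varphi_i:I_i\to\mathbb R^n$ is continuous and piecewise linear with kinks at the breakpoints. Since $x_0$ appears explicitly, directions without breakpoints can be omitted.

Let $\operatorname{ub}(L)$ be the least cost of a feasible rule (1), and let $\operatorname{lb}(L)$ be the corresponding value for the dual. These are the bounds obtained from the exact convex hull of the lifted support.

The outer approximation of [9] convexifies each direction separately. In the barycentric coordinates of [9, Lemma 4.3], a point of it consists of some $\xi\in\Xi$ and, for each $i$, a probability measure $\mu_i$ with mean $f_i^\top\xi$ on the endpoints and breakpoints of $I_i$. The constraints become

$$
Ax_0(\xi)+\sum_{i=1}^N\int A\varphi_i\,\mathrm d\mu_i\le b(\xi)\qquad\text{for all such }(\xi,\mu_1,\dots,\mu_N).\tag{2}
$$

We call the resulting primal and dual values $\operatorname{ub}^*(L)$ and $\operatorname{lb}^*(L)$ the *tractable bounds*; for the dual formulation see [9, Remark 2.3]. They satisfy

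$$
\operatorname{lb}^*(L)\le\operatorname{lb}(L)\le\operatorname{opt}\le\operatorname{ub}(L)\le\operatorname{ub}^*(L).
$$

**Proposition 2.1** *A rule (1) satisfies (2) if and only if there are affine maps $\beta_i:\mathbb R\to\mathbb R^m$ with*

$$
A\varphi_i\le\beta_i\ \text{ on }I_i\quad(i=1,\dots,N),\qquad Ax_0(\xi)+\sum_{i=1}^N\beta_i(f_i^\top\xi)\le b(\xi)\ \text{ on }\Xi.
$$

**Proof** Sufficiency follows by integrating the first inequalities with respect to $\mu_i$. For necessity, let $a^\top$ be the $j$th row of $A$. Minimizing the slack of row $j$ in (2) is a linear program with a finite nonnegative value. Dualizing the constraints on the means gives multipliers $\theta_i$ for which this value equals

$$
\min_{\xi\in\Xi}\Big\{b_j(\xi)-a^\top x_0(\xi)-\sum_i\theta_if_i^\top\xi\Big\}+\sum_i\kappa_i,\qquad\kappa_i:=\min_{\tau\in I_i}\big\{\theta_i\tau-a^\top\varphi_i(\tau)\big\}.
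$$

Take $\theta_i\tau-\kappa_i$ as the $j$th component of $\beta_i(\tau)$. ∎

The following definition isolates the property that matters.

**Definition 2.2** *A rule is* modular of order $r$ *if it can be written as $x_0+\dots+x_N$, where $x_0$ is affine, each other $x_i$ is continuous and depends on $r$ linear forms, and there are affine maps $b_0,\dots,b_N$ with $\sum_ib_i=b$ and $Ax_i\le b_i$ on $\Xi$ for all $i$.*

By Proposition 2.1, every rule that satisfies (2) is modular of order one. Feasible rules induced by the separable nonlinear liftings of [9, Section 5] are modular of order $r$ if the blocks have dimension at most $r$. Indeed, on a product support each constraint can be maximized block by block.

## 3 Saturation of the Tractable Bounds

The summands of a modular rule interact only through an identity between affine maps. This limits the number of summands that can be of use.

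**Theorem 3.1** *For every modular rule $x=\sum_ix_i$ there are weights $w_i\ge0$, at most $m(k+1)$ of them nonzero, such that $\sum_iw_ib_i=b$ and the modular rule $\sum_iw_ix_i$ costs no more than $x$. In particular, every lifting $L$ satisfies $\operatorname{ub}^*(L)=\operatorname{ub}^*(L')$ for a lifting $L'$ that retains at most $m(k+1)$ of its folding directions.*

**Proof** Minimize $\sum_iw_i\,\mathbb E(c^\top x_i)$ over $w\ge0$ subject to $\sum_iw_ib_i=b$. This linear program has $m(k+1)$ equality constraints, and $w=\mathbf e$ is feasible. Each feasible $w$ defines a feasible rule, so the objective is bounded below by $\operatorname{opt}$. An optimal basic solution has the required properties. If $x$ satisfies the conditions of Proposition 2.1, then so does the reweighted rule, with $w_i\beta_i$ in place of $\beta_i$. The second claim follows because $L$ has finitely many subsets of directions. ∎

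Let $\mathcal K$ be the set of interior points of $\Xi$ that have no neighborhood on which $Q$ is a polynomial. We say that *a kink ends inside $\Xi$* if $\mathcal K$ is not the intersection of $\operatorname{int}\Xi$ with a finite, possibly empty, union of hyperplanes.

**Theorem 3.2** *Suppose that $\mathbb P$ has a density that is positive almost everywhere on $\Xi$ and that a kink ends inside $\Xi$. Then*

$$
\sup_L\operatorname{lb}^*(L)<\operatorname{opt}<\inf_L\operatorname{ub}^*(L),
$$

*where $L$ ranges over all choices of folding directions and breakpoints.*

**Proof** The dual has value function $-Q$, so it suffices to treat the upper bound. We assume that $\inf_L\operatorname{ub}^*(L)=\operatorname{opt}$ and show that no kink ends inside $\Xi$.

*Step 1: a difference equation for $Q$.* By Theorem 3.1, there are feasible rules $x^\nu$ of the form (1) whose costs tend to $\operatorname{opt}$ and which all have the same number $N\ge2$ of unit directions $f_i^\nu$. We may assume that $f_i^\nu\to f_i$. Since $c^\top x^\nu\ge Q$ and the expectations converge, $c^\top x^\nu\to Q$ in probability, and hence in Lebesgue measure on $\Xi$.

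We claim that for all vectors $v_i\perp f_i$,

$$
\Delta_{v_1}^2\cdots\Delta_{v_N}^2Q(\xi)=0\tag{3}
$$

whenever all evaluation points lie in $\operatorname{int}\Xi$. Let $v_i^\nu$ be the projection of $v_i$ onto $(f_i^\nu)^\perp$, so that $v_i^\nu\to v_i$. As $c$ is affine, $\Delta^2_{v_i^\nu}$ annihilates the $i$th summand of $c^\top x^\nu$. The product of these operators has order at least four, so it also annihilates the quadratic term $c^\top x_0^\nu$. Translation invariance of Lebesgue measure and uniform continuity of $Q$ allow us to pass to the limit. This gives (3) almost everywhere, and then everywhere by continuity.

*Step 2: jumps are constant along hyperplanes.* Choose a finite hyperplane arrangement such that $Q$ is a polynomial on each of its cells in $\Xi$. Let $H=\{\tau=0\}$ be one of the hyperplanes, where $\tau$ is affine. Call $\omega\in H\cap\operatorname{int}\Xi$ *regular* if it lies on no other hyperplane of the arrangement. For regular $\omega$, let $J_\omega$ be the polynomial that represents $Q$ near $\omega$ on the side $\tau>0$, minus the one that represents it on the side $\tau<0$. We show that $J_\omega$ does not depend on $\omega$.

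A segment between two regular points contains finitely many irregular points, and $J_\omega$ is constant between them. Let $\omega_0$ be one of these points, let $v$ be the direction of the segment, and let $J^-$ and $J^+$ be the values just before and after $\omega_0$.

In (3), take $v_i=\eta v$ if $f_i$ is normal to $H$. Otherwise take $v_i=\eta'u$ for some $u\perp f_i$ with $\nabla\tau^\top u=1$. The identity persists when further differences are appended. We therefore obtain

$$
\Delta_{\eta'u_1}\cdots\Delta_{\eta'u_{q'}}\,g=0,\qquad g:=\Delta_{\eta v}^qQ,\tag{4}
$$

with $q,q'\ge1$ and $\nabla\tau^\top u_j=1$ for all $j$.

Fix a small $\eta>0$ and a point $\omega$ on the segment such that $\omega,\omega+\eta v,\dots,\omega+q\eta v$ are regular. In a small ball around $\omega$, the function $g$ equals a polynomial $g_-$ where $\tau<0$ and a polynomial $g_+$ where $\tau>0$. Now let $\eta'>0$ be small compared with this ball. Evaluating (4) where $\tau<-q'\eta'$ shows that its difference operator annihilates $g_-$. Where $-q'\eta'<\tau<-(q'-1)\eta'$, exactly one evaluation point has $\tau>0$. There, (4) shows that $g_+-g_-$ vanishes on an open set. Hence

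$$
0=g_+-g_-=\sum_{j=0}^q(-1)^{q-j}\binom qjJ_{\omega+j\eta v}(\,\cdot+j\eta v).
$$

For $\omega=\omega_0-(q+\frac12)\eta v$, this reads $\Delta^q_{\eta v}J^-=0$. For $\omega=\omega_0-(q-\frac12)\eta v$, it reads $\Delta_{\eta v}^qJ^-+(J^+-J^-)(\,\cdot+q\eta v)=0$. Thus $J^+=J^-$.

*Step 3.* Let $J_H$ be the common jump across $H=\{\tau_H=0\}$. The function $Q-\sum_HJ_H\mathbb 1_{\{\tau_H>0\}}$ is given by the same polynomial on any two adjacent cells, and hence on all cells. Therefore $\mathcal K$ is the intersection of $\operatorname{int}\Xi$ with the union of those $H$ for which $J_H\ne0$. ∎

The condition on the kinks is local and mild. It holds as soon as $Q$ is, near one interior point, the maximum of three affine functions that are tied at that point and have affinely independent gradients.

**Example 3.3** *Minimize $\mathbb E(x(\xi))$ subject to $x\ge0$, $x\ge\xi_1$ and $x\ge\xi_2$, where $\xi$ is uniform on $[-1,1]^2$. The kinks of $Q=\max\{0,\xi_1,\xi_2\}$ are three half-lines, so neither tractable bound converges.*

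*The exact bounds do converge. Trigonometric polynomials are sums of functions of one linear form, so the rules (1) are dense in the continuous functions. For the primal, approximate $Q+\varepsilon$ uniformly. For the dual, first approximate the optimal multipliers in mean by a continuous map into the relative interior of the dual feasible triangle, and then approximate that map uniformly within the plane of the triangle.*

## 4 Decision Rules with Exact Convex Hulls

Example 3.3 suggests that a better outer approximation might repair the method. We now show that, in high dimension, even the exact convex hull does not.

Let $\xi$ be uniform on $\Xi=[0,1]^k$, and set

$$
p:=k^{-2},\qquad D_t(\xi):=\frac{\xi_t-(1-p)}p\qquad(t=1,\dots,k).
$$

We interpret $\xi_t$ as the demand of period $t$ and $1-p$ as a regular capacity that cannot be stored. Then $D_t\le1$ is the excess demand in units of $p$. The *reserve problem* uses one unit of stock to minimize the unmet demand:

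$$
\begin{array}{ll}
\text{minimize} & \mathbb E\big(\sum_ty_t(\xi)\big)\\
\text{subject to} & x_t+y_t\ge D_t,\quad x_t,y_t\ge0\quad\forall t,\qquad\sum_tx_t\le1\qquad\mathbb P\text{-a.s.}
\end{array}\tag{$\mathcal{RP}$}
$$

The *peak problem* computes the expected largest excess:

$$
\begin{array}{ll}
\text{minimize} & \mathbb E(x(\xi))\\
\text{subject to} & x\ge0,\quad x\ge D_t\quad\forall t\qquad\mathbb P\text{-a.s.}
\end{array}\tag{$\mathcal{PP}$}
$$

We have $\mathbb E(\sum_tD_t^+)=1/(2k)$. The number $B$ of periods with $D_t>0$ satisfies $\mathbb E((B-1)^+)\le\binom k2p^2\le1/(2k^2)$. Both $(\sum_tD_t^+-1)^+$ and $\sum_tD_t^+-\max_tD_t^+$ are at most $(B-1)^+$, so

$$
\operatorname{opt}_{\mathcal{RP}}\le\frac1{2k^2},\qquad\frac1{2k}-\frac1{2k^2}\le\operatorname{opt}_{\mathcal{PP}}\le\frac1{2k}.\tag{5}
$$

Ignoring the reserve in $\mathcal{RP}$ costs $1/(2k)$, and an optimal rule saves almost all of this amount. In $\mathcal{PP}$, the rule $\sum_tD_t^+$ satisfies (2) and is optimal up to a factor $k/(k-1)$.

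**Theorem 4.1** *There are universal constants $C,C'>0$ such that the following hold for all $k\ge2$.*

*(i) Let $S\ge k$. Every lifting $L$ with rational directions and breakpoints of total encoding length at most $S$ satisfies*

$$
\operatorname{ub}_{\mathcal{RP}}(L)\ge\frac1{2k}\Big(1-\frac{C\log^2S}k\Big),\qquad\operatorname{lb}_{\mathcal{PP}}(L)\le\frac1{2k}\cdot\frac{C\log^2S}k.
$$

*(ii) For every integer $1\le d\le\sqrt{k/2}$ there is a rational lifting $L$ of encoding length at most $k^{Cd}$ with*

$$
\operatorname{ub}_{\mathcal{RP}}(L)\le\frac1{2k}\Big(1-\frac{C'd^2}k\Big),\qquad\operatorname{lb}_{\mathcal{PP}}(L)\ge\frac1{2k}\cdot\frac{C'd^2}k.
$$

*(iii) The objective values of all modular rules of order $r$ for $\mathcal{RP}$ and for the dual of $\mathcal{PP}$ obey the bounds in (i) with $r^2\log^2k$ in place of $\log^2S$. With $r=1$, this applies to $\operatorname{ub}^*_{\mathcal{RP}}(L)$ and $\operatorname{lb}^*_{\mathcal{PP}}(L)$ for every lifting $L$, of any size.*

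By (5), a lifting of length $\exp(o(\sqrt k))$ overestimates the optimal value of $\mathcal{RP}$ by a factor of at least $(1-o(1))k$. Asymptotically, it does no better than discarding the reserve. On $\mathcal{PP}$, the tractable bounds differ by a factor $\Omega(k/\log^2k)$ even when the primal rule is almost optimal.

### 4.1 Limits on the Attainable Accuracy

Let $\mathcal X:=\{x\in\mathbb R^k_+:\mathbf e^\top x\le1\}$. For $x:\Xi\to\mathcal X$, define

$$
G(x):=\sum_{t=1}^k\mathbb E\big(x_t(\xi)\,\mathbb 1_{\{\xi_t>1-p\}}\big).
$$

Any feasible rule for $\mathcal{RP}$ has $y_t\ge D_t^+-x_t\mathbb 1_{\{\xi_t>1-p\}}$, so it costs at least $1/(2k)-G(x)$. After eliminating the multiplier of the constraint $x\ge 0$, the dual of $\mathcal{PP}$ maximizes $\sum_t\mathbb E(x_tD_t)$ over maps $x:\Xi\to\mathcal X$, and this objective is at most $G(x)$. Both problems thus reduce to the following estimate.

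**Proposition 4.2** *Let $S\ge k$ and $x:\Xi\to\mathcal X$. Suppose that each $x_t$ is a sum of at most $S$ continuous functions, each of which depends on $r$ linear forms and is bounded in absolute value by $2^S$ on $\Xi$. Then $G(x)=\mathcal O(p\,r^2\log^2S)$.*

The proof deforms the uniform distribution into one under which many periods have excess demand. A feasible rule must then cut its allocation per period. We show that this allocation is close to a polynomial of low degree in the deformation parameter. It therefore cannot fall quickly and must have been small from the start.

We first replace the rule with polynomials.

**Lemma 4.3** *Under the assumptions of Proposition 4.2, there are a map $\hat x:\Xi\to\mathcal X$ with $G(x)\le G(\hat x)+p$, an integer $K=S^{\mathcal O(1)}$, and polynomials $P_t$ with $|\hat x_t-P_t|\le1/(2k)$ on $\Xi$. Each $P_t$ is a sum of at most $S$ polynomials that have degree less than $K$ and depend on $r$ linear forms.*

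**Proof** Put $w:=1/(2k^3)$ and $\sigma:=w/(8S)$. Let $\zeta$ be an independent standard normal vector, and let

$$
\xi':=(1-w)\xi+\tfrac w2\mathbf e+\sigma\zeta.
$$

On the event $\mathcal E:=\{\|\sigma\zeta\|_\infty\le w/2\}$ we have $\xi'\in\Xi$ and $\|\xi'-\xi\|_\infty\le w$. Define $\hat x(\xi):=\mathbb E_\zeta(x(\xi')\mid\mathcal E)$, which lies in $\mathcal X$ by convexity.

For fixed $\zeta$ in $\mathcal E$, the vector $\xi'$ is uniform on a subcube of side $1-w$. Its law is thus within $kw$ of $\mathbb P$ in total variation. Moreover, each event $\{\xi'_t>1-p\ge\xi_t\}$ has probability at most $w$. Hence $G(\hat x)\ge G(x)-2kw=G(x)-p$.

Write a summand of $x_t$ as $g(\xi)=\varphi(F\xi)$ and extend $\varphi$ by zero outside $F\Xi$. Then $|g|\le2^S$ on $\mathbb R^k$. The complement of $\mathcal E$ has probability at most $2k\exp(-8S^2)$. With $x_t$ extended in this way,

$$
|\mathbb E_\zeta(x_t(\xi'))-\hat x_t(\xi)|\le2k\exp(-8S^2)(S2^S+1)\le\frac1{4k}.
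$$

Let $\psi(z):=\mathbb E(g(z+\sigma\zeta))$. Its $K$th derivative in a unit direction $u$ is $\sigma^{-K}\mathbb E(g(z+\sigma\zeta)\mathrm{He}_K(u^\top\zeta))$, where the Hermite polynomial $\mathrm{He}_K$ has second moment $K!$. This derivative is therefore bounded by $2^S\sigma^{-K}\sqrt{K!}$. For $K:=\lceil11k/\sigma^2\rceil$, the Taylor polynomial of $\psi$ of degree $K-1$ at $\mathbf e/2$ has error at most

$$
2^S\frac{(\sqrt k/\sigma)^K}{\sqrt{K!}}\le2^S\Big(\frac{\exp(1)\,k}{\sigma^2K}\Big)^{K/2}\le2^{S-K}\le\frac1{4kS}
$$

on $\Xi$. Like $\psi$, this polynomial is invariant under translations by $\ker F$, so it is a polynomial in $r$ linear forms. Evaluate these polynomials at $(1-w)\xi+\frac w2\mathbf e$ and add them to obtain $P_t$. ∎

Next, we write a uniform variable as the average of two dependent variables. Let $U$ and $V$ be the uniform distributions on $[0,1]$ and $[1-p,1]$, and put $\rho:=15/16$.

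**Lemma 4.4** *There is a distribution $\pi$ of a pair $(\alpha,\beta)\in[0,1]^2$, with marginals $\mu$ and $\mu'$ and with $\pi\ll\mu\otimes\mu'$, such that:*

*(i) under $\pi$, the average $(\alpha+\beta)/2$ has law $U$;*

*(ii) under $\mu\otimes\mu'$, its law is at least $V/64$;*

*(iii) $\mathbb E_\pi(f(\alpha)g(\beta))\le\rho$ for all $f$ and $g$ with mean zero and variance one.*

**Proof** Let $W$ be uniform on $[1-2p,1]$, and consider the measure

$$
\tfrac18\big[(\delta_0+\delta_1+U)\otimes U+U\otimes W\big].
$$

Under it, $\alpha+\beta$ has a density of at most $3/8$ on $[0,2]$. Raise this density to $1/2$ by placing the missing mass for the value $s$ at $(0,s)$ if $s\le1$ and at $(1,s-1)$ otherwise. The resulting distribution $\pi$ satisfies (i).

The marginal $\mu$ equals $U/4$ plus atoms of mass at least $1/8$ at $0$ and $1$, and $\mu'\ge(3U+W)/8$. This gives absolute continuity. It also gives $\mu\otimes\mu'\ge(\delta_1\otimes W)/64$, which is (ii). Finally, $\pi\ge(\mu\otimes U)/8$, so

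$$
2-2\,\mathbb E_\pi(fg)=\mathbb E_\pi\big((f-g)^2\big)\ge\tfrac18\iint(f(\alpha)-g(\beta))^2\,\mathrm d\mu(\alpha)\,\mathrm dU(\beta)\ge\tfrac18.
$$

This proves (iii). ∎

For $\lambda\in[0,1]$, let $\pi_\lambda:=(1-\lambda)\pi+\lambda\,\mu\otimes\mu'$, and let $\nu_\lambda$ be the law of $(\alpha+\beta)/2$ under $\pi_\lambda$. Then

$$
\nu_0=U,\qquad\nu_\lambda\ge\frac\lambda{64}V.\tag{6}
$$

**Lemma 4.5** *Let $P$ be a sum of at most $S$ polynomials on $\mathbb R^\ell$, each of degree less than $K$ in $r$ linear forms, and suppose that $|P|\le2$ on $[0,1]^\ell$. For every integer $d\ge1$, the function $\lambda\mapsto\int P\,\mathrm d\nu_\lambda^{\otimes\ell}$ is within $2\sqrt{SK^r}\,\rho^d$ of a polynomial of degree less than $d$, uniformly on $[0,1]$.*

**Proof** Consider the kernel $P((\alpha+\beta)/2)$ for $\alpha,\beta\in[0,1]^\ell$. Expanding each summand in monomials of its $r$ linear forms in $\alpha$ shows that the kernel has rank at most $SK^r$. Its singular value decomposition is

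$$
P\big((\alpha+\beta)/2\big)=\sum_js_jf_j(\alpha)g_j(\beta),
$$

with orthonormal systems $(f_j)$ in $L^2(\mu^{\otimes\ell})$ and $(g_j)$ in $L^2(\mu'^{\otimes\ell})$. Since $|P|\le2$, we have $\sum_js_j^2\le4$, and hence $\sum_js_j\le2\sqrt{SK^r}$. By absolute continuity, the decomposition also holds almost surely under $\pi_\lambda^{\otimes\ell}$.

Let $M:L^2(\mu')\to L^2(\mu)$ map a function to its mean. Write the conditional expectation operator of $\pi$ as $M+R$. Both $R$ and its adjoint annihilate constants, and $\|R\|\le\rho$ by Lemma 4.4(iii). The operator of $\pi_\lambda$ is $M+(1-\lambda)R$. Therefore

$$
\int P\,\mathrm d\nu_\lambda^{\otimes\ell}=\sum_js_j\Big\langle f_j,\sum_{I\subseteq\{1,\dots,\ell\}}(1-\lambda)^{|I|}R_I\,g_j\Big\rangle,
$$

where $R_I$ is the tensor product with factor $R$ on $I$ and factor $M$ elsewhere.

Splitting each factor space into constants and functions of mean zero decomposes both product spaces into orthogonal subspaces indexed by $I$. The operator $R_I$ maps the subspace with index $I$ to its counterpart, with norm at most $\rho^{|I|}$, and it annihilates the other subspaces. The terms with $|I|\ge d$ thus add up to an operator of norm at most $\rho^d$. Dropping them yields the required polynomial. ∎

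**Proof of Proposition 4.2** Take $\hat x$, $K$ and $P_t$ from Lemma 4.3, and define

$$
h(\lambda):=\sum_{t=1}^k\iint\hat x_t(\xi)\,\mathrm dV(\xi_t)\,\mathrm d\nu_\lambda^{\otimes(k-1)}(\xi_{-t}),
$$

where $\xi_{-t}$ collects the other coordinates. Then $G(\hat x)=p\,h(0)$. By (6) and because $\hat x$ takes values in $\mathcal X$,

$$
0\le\frac\lambda{64}\,h(\lambda)\le\int\sum_t\hat x_t\,\mathrm d\nu_\lambda^{\otimes k}\le1\qquad\forall\lambda\in[0,1].\tag{7}
$$

Choose $d=\mathcal O(r\log S)$ such that $2k\sqrt{SK^r}\rho^d\le1/2$. Each polynomial $\int P_t\,\mathrm dV(\xi_t)$ satisfies the assumptions of Lemma 4.5 with $\ell=k-1$. Hence some polynomial $\tilde h$ of degree less than $d$ satisfies $|h-\tilde h|\le1$ on $[0,1]$.

By (7), the polynomial $\lambda\tilde h(\lambda)$ is bounded by $65$ on $[0,1]$, and its derivative at zero is $\tilde h(0)$. Markov's inequality [7, Chapter 4] states that $\max_{[0,1]}|q'|\le2d^2\max_{[0,1]}|q|$ for every polynomial $q$ of degree at most $d$. Thus $\tilde h(0)\le130d^2$, and $G(x)\le p\,(130d^2+2)$. ∎

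It remains to remove the assumption on the magnitude of the summands.

**Proof of Theorem 4.1(i)** The components of the rules (1) are linear combinations of $1$, the coordinates $\xi_t$, and one function $(f_i^\top\xi-z)^+$ for each breakpoint $z$. These at most $S+k+1$ functions are linearly independent on $\Xi$, because their kinks lie on distinct hyperplanes that meet $\operatorname{int}\Xi$.

A rule takes values in $\mathcal X$ if and only if it does so at the vertices of the cells into which these hyperplanes cut $\Xi$. Each vertex solves a nonsingular system of $k$ rational equations and has encoding length $S^{\mathcal O(1)}$. The coefficients of the $\mathcal X$-valued rules therefore form a polyhedron, each of whose defining inequalities has encoding length $S^{\mathcal O(1)}$. It is bounded by linear independence.

The linear functional $G$ attains its maximum at a vertex of this polytope, and that vertex has encoding length $S^{\mathcal O(1)}$ [17, Theorem 10.2]. Proposition 4.2 applies to the maximizing rule with $r=1$ and with $S^{\mathcal O(1)}$ in place of $S$. Hence $G(x)=\mathcal O(p\log^2S)$ for all $\mathcal X$-valued rules induced by $L$, which gives both inequalities. ∎

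**Proof of Theorem 4.1(iii)** Both $\mathcal{RP}$ and the dual of $\mathcal{PP}$ have $\mathcal O(k)$ constraints. By Theorem 3.1, we may assume that the rule has $\mathcal O(k^2)$ summands. The component $x_t$ is the slack of the constraint $-x_t\le0$, so it is the sum of the corresponding entries of the slacks $b_i-Ax_i$ in Definition 2.2. These entries are continuous and depend on $r+1$ linear forms. They are nonnegative and add up to $x_t\le1$, so each is bounded by one. Now apply Proposition 4.2. ∎

### 4.2 Liftings that Almost Attain the Limit

The construction rations the reserve according to a low-degree polynomial of the cumulative excess demand.

**Proof of Theorem 4.1(ii)** For $Z=k\sin^2\theta$ with $\theta\in[0,\pi/2]$, define

$$
g(Z):=\frac{d^2}{2k}\Big(\frac{\sin d\theta}{d\sin\theta}\Big)^4.
$$

This is a polynomial of degree $2d-2$ in $Z$. On $[0,k]$ it is nonnegative and bounded by

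$$
\bar g(Z):=\frac{d^2}{2k}\min\Big\{1,\frac{k^2}{d^4Z^2}\Big\}.
$$

The function $\bar g$ is nonincreasing, is at most one, and has integral one over $[0,\infty)$. If $Z\le2$, then $d\theta\le\frac\pi2d\sqrt{2/k}\le\frac\pi2$, so

$$
g(Z)\ge\frac{d^2}{2k}\Big(\frac2\pi\Big)^4\ge\frac{d^2}{13k}.\tag{8}
$$

Let $\delta:=10^{-4}k^{-5}$. Extend $\tau\mapsto(\tau-1+p)^+/p$ from $[0,1]$ to an even function of period two. This function is $k^2$-Lipschitz, so one of its Fejér means $z$, of degree $k^{\mathcal O(1)}$, approximates it within $\delta$. The function $z$ is a cosine polynomial with values in $[0,1]$. Put

$$
Z_t:=\sum_{s\le t}z(\xi_s),\qquad u_t(\xi):=z(\xi_t)\,g(Z_t).
$$

Then $u_t\ge0$ and $\sum_tu_t\le\sum_t(Z_t-Z_{t-1})\bar g(Z_t)\le1$ on all of $\mathbb R^k$.

Expanding $g$ shows that $u_t(\xi)=\sum_fc_{t,f}\cos(\pi f^\top\xi)$. Here $f$ ranges over integer vectors with at most $2d-1$ nonzero entries, all among the first $t$ and all of magnitude $k^{\mathcal O(1)}$. There are $k^{\mathcal O(d)}$ such vectors, and the Fourier coefficients satisfy $|c_{t,f}|\le1$. Interpolating each cosine linearly on a rational grid of mesh $k^{-\mathcal O(d)}$ gives a function $\tilde u_t$ with $|\tilde u_t-u_t|\le\delta$ on $\Xi$.

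Let $L$ consist of these directions and grids, together with the breakpoint $1-p$ on each coordinate axis, and merge parallel directions. Its encoding length is $k^{\mathcal O(d)}$, and it induces the rules

$$
x_t:=\frac{\tilde u_t+\delta}{1+2k\delta},\qquad y_t:=D_t^+-x_t+3\delta.
$$

We have $x(\xi)\in\mathcal X$ and $u_t/2\le x_t\le D_t^++3\delta$. Thus $(x,y)$ is feasible for $\mathcal{RP}$, and $x$ is feasible for the dual of $\mathcal{PP}$.

With probability at least $p/4$, we have $D_t\ge1/2$ and $D_s\le0$ for all $s\ne t$. In that case $z(\xi_t)\ge1/4$ and $Z_t\le2$, so $x_t\ge d^2/(104k)$ by (8). Consequently,

$$
\sum_t\mathbb E(x_t)\ge\sum_t\mathbb E(x_tD_t^+)\ge\frac{pd^2}{832}.
$$

The cost in $\mathcal{RP}$ is therefore at most $1/(2k)-pd^2/832+3k\delta$. Since $D_t\ge-1/p$, and $x_t\le3\delta$ whenever $D_t\le0$, the dual objective in $\mathcal{PP}$ is at least $pd^2/832-3k\delta/p$. Both error terms are at most $3\cdot10^{-4}p$, which completes the proof. ∎

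## 5 Multistage Stochastic Programs

Suppose now that $\xi_t$ is revealed in period $t$, and that $x_t$ and $y_t$ in $\mathcal{RP}$ may depend only on $\xi_1,\dots,\xi_t$. We obtain a single-product inventory problem with lost sales, whose only state variable is the remaining reserve. With $Y_t:=\sum_{s\le t}D_s^+$, the policy

$$
x_t=\min\{1,Y_t\}-\min\{1,Y_{t-1}\},\qquad y_t=D_t^+-x_t\tag{9}
$$

is non-anticipative and optimal in every scenario. The optimal value is thus unchanged. We admit history-dependent liftings as in [9, Remark 6.5]: the decisions of period $t$ may use every folding direction that is supported on the first $t$ coordinates.

**Corollary 5.1** *The statements of Theorem 4.1 about $\mathcal{RP}$ hold for its multistage version. In particular, realizing a fixed positive fraction of the optimal savings with one rational lifting requires encoding length $\exp(\Omega(\sqrt k))$, with a constant that depends on the fraction, and length $\exp(\mathcal O(\sqrt k\log k))$ realizes a universal positive fraction. A composition of two liftings with $\mathcal O(k)$ components represents an optimal policy.*

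**Proof** Non-anticipativity only removes rules, so parts (i) and (iii) carry over. The rule constructed for part (ii) is non-anticipative; take $d=\lfloor\sqrt{k/2}\rfloor$. For the last claim, first lift along the coordinate axes with breakpoints at $1-p$, which makes each $Y_t$ affine in the lifted parameters. Then fold along $Y_1,\dots,Y_k$ at the value one. The policy (9) is affine in the result. ∎

**Remark 5.2** *The results have three limitations. First, Theorem 3.2 is a one-stage statement and gives only a necessary condition for convergence. Second, Theorem 4.1 relies on almost sure constraints, since the rule $x_t=D_t^+$ violates the reserve limit with probability at most $1/(2k^2)$. Third, the negative results do not cover compositions of liftings, or blocks whose dimension is comparable to $k$. Corollary 5.1 shows that composition, which [9, Remark 3.5] permits, can achieve what no polynomial-size general segmentation achieves.*
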